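\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\allbuckets}{\mathcal{B}}
\newcommand{\bcost}{\mathit{bcost}}

\title{A Short Privacy Proof for the DAWA Partitioning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the privacy theorem of Li, Hay, Miklau, and Wang
for their data- and workload-aware mechanism, DAWA. The theorem says that
one may release the cheapest partition of an ordered domain after adding
Laplace noise of scale at most $4/\epsilon$ to the cost of every interval.
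Our proof translates one noise coordinate by a constant and then handles all
competing partitions with a single inequality. It is self-contained, keeps
the original noise scale, and also covers the reduced-noise variant that Li
et al.\ state without proof.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{dmns} limits how much one record can influence
what is published about a database. For range queries, error can often be
reduced by first grouping the domain into buckets on which the data is nearly
uniform. The grouping depends on the data, so it too must be chosen privately.

The DAWA mechanism of Li, Hay, Miklau, and Wang~\cite{dawa} does this by
perturbing the cost of every interval and returning the partition of least
noisy cost. Its remaining steps are private by the Laplace mechanism and
composition, but this first step needs its own argument. On a domain of size
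$n$, one record can lie in about $n^2/4$ intervals, and the noise is far too
small to permit publishing their costs. The main theorem of Li et
al.~\cite[Theorem~2]{dawa} is that the selected partition is nevertheless
private.

Their proof, the only one we know of, divides the competitors of a partition
into two families and defines a predicate for each. It then fixes all noise
variables but one, shows that the first predicate is the same on neighboring
databases, rewrites the second as a threshold on the free variable, and bounds
the sensitivity of that threshold. Finally it applies a Laplace tail
inequality inside an iterated integral.

\paragraph*{Contributions}
First, we prove the same theorem without dividing the competitors,
conditioning on noise, or constructing a threshold. The only property of the
Laplace distribution we need is a pointwise bound on its density. Second, the
same proof covers the version of the algorithm used in the experiments
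of~\cite{dawa}, which has fewer intervals and less noise. Shifting noise to
preserve an output is a standard technique (Sec.~\ref{sec:related}). Our
observation is that the shift used for selecting one item from a list also
works for partitions, even though partitions share noise variables.

\subsection*{Proof Overview}

A record lies in exactly one bucket of each partition. Adding or removing it
therefore lowers the cost of a partition by at most $\Delta$, the sensitivity
of a single bucket. We adjust the noise of one bucket so that the winning
partition receives this largest possible discount exactly. Then no competitor
can overtake it, and the adjustment has size at most $2\Delta$.

Sec.~\ref{sec:background} fixes notation, Sec.~\ref{sec:partition} contains
the algorithm and the proof, and Sec.~\ref{sec:related} compares the proof
with earlier arguments.

\section{Background}\label{sec:background}

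The definitions below are those of~\cite{dawa}.

\subsection{Databases and Partitions}

A database is a vector $\x=(x_1,\dots,x_n)$ of non-negative integer counts.
Two databases are \emph{neighbors} if one is obtained from the other by adding
a record, that is, by increasing one count by $1$. A \emph{bucket} is an
interval of positions in $[1,n]$, and $\allbuckets$ is the set of all buckets.
A \emph{partition} is a set of disjoint buckets whose union is $[1,n]$. We
assume $n\ge2$, since otherwise there is only one partition.

\subsection{Private Mechanisms}

\begin{definition}[Differential Privacy~\cite{dmns}]
A randomized algorithm $\alg$ is $\epsilon$-differentially private if
$\Pr[\alg(\x')\in S]\ge e^{-\epsilon}\Pr[\alg(\x)\in S]$ for all neighbors
$\x,\x'$ and all sets $S$ of outputs.
\end{definition}

When there are finitely many outputs, it is enough to check them one at a
time and sum. The distribution $\mathrm{Laplace}(\lambda)$ has density
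$e^{-|z|/\lambda}/(2\lambda)$. By the triangle inequality, moving $z$ a
distance $t$ multiplies this density by at least $e^{-t/\lambda}$.

\section{Private Partitioning}\label{sec:partition}

We recall the cost function in Sec.~\ref{sec:cost}, and state the algorithm
and prove its privacy in Sec.~\ref{sec:select}.

\subsection{Cost of a bucket}\label{sec:cost}

Let $\epsilon_1>0$ be the privacy budget for partitioning, and let
$\epsilon_2>0$ be the budget reserved for the rest of DAWA. The cost of a
bucket $b$ is
\[
\bcost(\x,b)=\sum_{j\in b}\Bigl|x_j-\frac1{|b|}\sum_{i\in b}x_i\Bigr|
+\frac1{\epsilon_2}.
\]
It depends only on the counts inside $b$.

\begin{definition}[Sensitivity]
Let $\Delta_b$ be the maximum of $|\bcost(\x',b)-\bcost(\x,b)|$ over neighbors
$\x,\x'$, and let $\Delta=\max_{b\in\allbuckets}\Delta_b$.
\end{definition}

This $\Delta$ is the quantity written $\Delta\bcost$ in~\cite{dawa}. Its value
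plays no role in the privacy proof, but it is easy to compute. A new record in
$b$ moves one term inside the absolute values by $1-1/|b|$ and each of the
other $|b|-1$ terms by $1/|b|$. So the cost changes by at most $2(1-1/|b|)$,
with equality when $\x=0$. Hence $\Delta_b=2(1-1/|b|)$ and $0<\Delta<2$.

\subsection{Selecting a partition}\label{sec:select}

Given a noise vector $\z=(z_a)_{a\in\allbuckets}$, the \emph{noisy cost} of a
bucket $a$ is $\bcost(\x,a)+z_a$, and that of a partition $C$ is
\[
N(\x,\z,C)=\sum_{a\in C}\bigl(\bcost(\x,a)+z_a\bigr).
\]
Algorithm~\ref{alg:partition}, denoted $\alg$, minimizes this quantity. Li et
al.\ find the minimizer by dynamic programming; how it is found does not
affect privacy.

\begin{algorithm}[ht]
\caption{Private partitioning (Algorithm 1 of~\cite{dawa})}
\label{alg:partition}
\begin{algorithmic}
\State Set $\lambda=2\Delta/\epsilon_1$.
\State Draw $z_a\sim\mathrm{Laplace}(\lambda)$ independently for each
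$a\in\allbuckets$.
\State \Return a partition $B$ minimizing $N(\x,\z,B)$.
\end{algorithmic}
\end{algorithm}

\paragraph*{Privacy}
Let $f$ be the joint density of the noise. Say that $B$ \emph{wins} at
$(\x,\z)$ if its noisy cost is strictly less than that of every other
partition. Two distinct partitions tie only on a hyperplane of noise vectors,
which has probability zero. So $\Pr[\alg(\x)=B]$ is the probability that $B$
wins.

\begin{theorem}[{Li et al.~\cite[Theorem~2]{dawa}}]\label{thm:privacy}
The partition returned by Algorithm~\ref{alg:partition} satisfies
$\epsilon_1$-differential privacy.
\end{theorem}

\begin{proof}
Let $\x,\x'$ be neighbors differing at position $p$, let $B$ be a partition,
and let $b$ be its bucket containing $p$. Put
\[
t=\Delta+\bcost(\x',b)-\bcost(\x,b)\in[0,2\Delta].
\]
For any $\z$, let $\z'$ be the result of subtracting $t$ from the coordinate
$z_b$.

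When $(\x,\z)$ is replaced by $(\x',\z')$, only buckets containing $p$ change
their noisy cost. Each falls by at most $\Delta$, and $b$ falls by exactly
$\Delta$. Every partition has exactly one such bucket. So if $B$ wins at
$(\x,\z)$, then for every partition $C\ne B$,
\begin{equation}\label{eq:win}
N(\x',\z',B)=N(\x,\z,B)-\Delta<N(\x,\z,C)-\Delta\le N(\x',\z',C),
\end{equation}
and $B$ wins at $(\x',\z')$. The map $\z\mapsto\z'$ is a translation, and
$f(\z')\ge e^{-t/\lambda}f(\z)\ge e^{-\epsilon_1}f(\z)$. Therefore
\[
\Pr[\alg(\x')=B]\;\ge\;\int_{B\text{ wins at }(\x,\z)}f(\z')\,d\z
\;\ge\;e^{-\epsilon_1}\Pr[\alg(\x)=B].\qedhere
\]
\end{proof}

\begin{example}
Let $\x=(0,1,2,2)$ and $\x'=(0,2,2,2)$, so that $p=2$ and $\Delta=3/2$. For
$B=\{[1,2],[3,4]\}$ we have $b=[1,2]$ and $t=5/2$. The noisy cost of each of
the eight partitions changes by the amount listed under its bucket containing
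$p$:
\[
\begin{array}{l|cccccc}
 & [1,2] & [1,3] & [1,4] & [2,2] & [2,3] & [2,4]\\ \hline
\text{from }(\x,\z)\text{ to }(\x',\z)  & +1   & +2/3 & 0 & 0 & -1 & -4/3\\
\text{from }(\x,\z)\text{ to }(\x',\z') & -3/2 & +2/3 & 0 & 0 & -1 & -4/3
\end{array}
\]
Without the shift, $B$ could lose its lead. With it, no partition falls
further than $B$, including $\{[1,2],[3,3],[4,4]\}$, which shares the shifted
bucket.
\end{example}

\paragraph*{Variants}
The experiments in~\cite{dawa} use only intervals whose length is a power of
two. They also use a smaller, bucket-dependent noise scale, whose privacy is
asserted in a remark. Both changes are covered by the following statement, as
is the use of the upper bound $2$ in place of $\Delta$.

\begin{corollary}
Algorithm~\ref{alg:partition} remains $\epsilon_1$-differentially private if
it minimizes over any fixed non-empty family of partitions and draws each
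$z_a$ with any fixed scale $\lambda_a\ge(\Delta+\Delta_a)/\epsilon_1$.
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:win} treats each competitor separately, so it applies to
any family. Only $z_b$ is moved, and
$0\le t\le\Delta+\Delta_b\le\epsilon_1\lambda_b$, so
$f(\z')\ge e^{-\epsilon_1}f(\z)$ still holds.
\end{proof}

\section{Related work}\label{sec:related}

The algorithm and Theorem~\ref{thm:privacy} are due to Li et al.~\cite{dawa}.
So is the insight that a record affects one bucket of each partition and that
the noise of one bucket can account for the whole privacy loss. They solve for
the critical value of that noise, below which $B$ is selected. This value
depends on all the other noise, which is why they condition. It exists only
against competitors that do not use $b$, which is why they need two families.
The constant $t$ and inequality~\eqref{eq:win} replace both steps. The bound
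$\Delta\le2$ is stated in~\cite{dawa}, and Ghane et al.~\cite{ghane} give a
triangle-inequality calculation like ours for the same cost on trajectory
histograms.

The closest simpler mechanism is Report Noisy Max, in which each candidate has
its own independent noise. Its textbook proof~\cite{dworkroth} also conditions
and finds a threshold. Barthe et al.~\cite{barthe} (see also Hsu~\cite{hsu})
instead couple two executions so that the noisy score of the winner improves
by exactly the sensitivity while all other noise is unchanged. Our choice of
$t$ is that idea, applied to one bucket of the winner. Their theorem does not
apply directly to the noisy costs of partitions, which are dependent. One can
reduce to it by conditioning on the noise of the buckets that miss $p$ and
optimizing the rest of each partition, but this adds a reduction to an
argument that is already as long as the direct one.

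General forms of the shifting technique include randomness alignment, as
presented by Ding et al.~\cite{ding}, and the shifting mechanism of Chandra et
al.~\cite{chandra}, developed for graph cuts. Fan and Zou~\cite{fanzou}, who
apply the latter to densest subgraphs, phrase its hypothesis as requiring that
the selected solution gain at least as much as any other. Our last display is
the change of variables behind these frameworks
(compare~\cite[Theorem~12]{chandra}). Invoking one of them would replace only
that line, and would still require the shift and inequality~\eqref{eq:win}.
We are not aware of an earlier application of them to DAWA.

\section{Conclusion \& Future Work}

The privacy of DAWA's partitioning step follows from one translation of the
noise, under which the winner's cost falls by $\Delta$ and no partition's cost
falls by more. The proof uses only that the cost of a bucket has bounded
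sensitivity and depends on the counts inside that bucket. It therefore applies
as written to other such costs and to buckets of any shape, such as
rectangles. Since the shift is constant and involves a single variable, a
machine-checked version seems a natural next step.

\end{document}
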